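# Tensor methods for variational inequalities that are monotone up to an additive error: tight deterministic oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostroukhov, Kamalov, Dvurechensky and Gasnikov solve $\mu$-strongly monotone problems by $p$-th order methods whose complexity grows as $\kappa(R)^{2/(p+1)}$, where $\kappa(R)=L_pR^{p-1}/\mu$ and $R$ bounds the initial distance to the solution. The exponent has since been lowered to $2/(3p-1)$. We determine how much of this improvement survives an additive error $\delta$ in the monotonicity inequality. Our results count oracle calls of deterministic methods, for unconstrained Euclidean problems of unrestricted dimension and fixed $p\ge2$.

Suppose that strong monotonicity remains exact with respect to the solution, and that $\kappa(R)\geq 1$. Then, for small $\varepsilon$, the complexity of reaching distance $\varepsilon$ is
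$$\Theta\Big(\kappa(R)^{\frac2{3p-1}}+\kappa(r)^{\frac2{p+1}}\ln\frac{eR}{r}+\ln\ln\frac1{\kappa(\varepsilon)}\Big),\qquad r=\min\{R,\sqrt{\delta/\mu}\}.$$
Thus the original exponent is optimal when $\delta$ is any fixed fraction of $\mu R^2$. For saddle point problems we prove the lower bound with the smaller middle exponent $1/p$. We also give tight bounds for exactly strongly-convex-strongly-concave problems with Lipschitz derivatives of orders $1$, $2$ and $p$, and for minimizing the operator norm above the noise level.

## 1 Introduction

We consider two problems for an operator $F:\mathbb R^d\to\mathbb R^d$. The first is the unconstrained variational inequality (VI), that is, the equation
$$F(z^*)=0. \tag{1}$$
It includes the saddle point problem (SPP) $\min_x\max_y g(x,y)$, for which $F=(\nabla_xg,-\nabla_yg)$. We call such an $F$ a *saddle operator*. The second problem is to make $\|F(z)\|$ small, which for SPP is gradient norm minimization.

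For a $\mu$-strongly monotone, $L_1$-Lipschitz operator, the extragradient method halves the distance to $z^*$ in $O(L_1/\mu)$ steps [2]. Higher-order versions for monotone problems appear in [3, 4]. Ostroukhov et al. [1] restart the method of [4] and finish with the Newton method of [5]. They obtain a global term $\kappa(R)^{2/(p+1)}$, multiplied by a logarithm, and a doubly logarithmic local term. The logarithmic factor was removed in [6].

For some time the exponent $2/(p+1)$ was believed to be optimal. For monotone problems it was reduced to $4/(3p+1)$ for SPP [7], then to $1/p$ [8], and finally to $2/(3p-1)$ [9, 10, 11]. Matching lower bounds are given in [7, 9, 11, 12]. The strongly monotone analogue, up to logarithms, is reported in [13, Section 3.3].

The old and new analyses use monotonicity differently. The distance estimate behind the restarts in [1] compares each iterate only with $z^*$. The faster methods compare consecutive iterates with each other. We ask what can be achieved if the latter comparisons hold only up to an additive error $\delta$, which we call the *defect*.

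Such errors are familiar from enlargements of monotone operators [14]. For example, $\eta$-subgradients of a convex function are monotone with defect $2\eta$. For first-order convex minimization, Devolder, Glineur and Nesterov [15] proved that acceleration forces errors to accumulate. We know of no corresponding result for higher-order methods for VI. Work on inexact Jacobians, such as [16], concerns errors in the derivatives instead.

Our contribution has three parts.

Firstly, we find the complexity of (1) for every defect, assuming that comparisons with $z^*$ remain exact (Theorem 1). Every exponent between $2/(3p-1)$ and $2/(p+1)$ is optimal for some size of the defect, and at the intermediate exponents a logarithmic factor is necessary. The lower bound comes from a new hard operator, whose linear part is evaluated at a slightly displaced point. Unlike coordinatewise constructions, it has a displacement bound independent of the dimension.

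Secondly, we show that the exponent $2/(3p-1)$ is also lost for saddle operators (Theorem 2), although here our bounds do not match. As a by-product, we determine the complexity of the exact class of [1, Theorem 3], provided $L_1/\mu$ exceeds a constant (Theorem 3).

Thirdly, we drop strong monotonicity and find the complexity of reaching $\|F(z)\|\le\varepsilon_\nabla$, for $\varepsilon_\nabla$ above a noise level determined by $\delta$ (Theorem 4). At that level the optimal exponent is $1/p$.

Section 2 fixes the oracle model and the assumptions. Sections 3.1 and 3.2 describe the method and its local phase, and Section 3.3 proves the main lower bound. Sections 3.4 and 3.5 treat SPP and gradient norm minimization. Section 4 lists what remains open.

## 2 Preliminaries

Norms are Euclidean or the induced operator norms, and $B(c,s)$ is a closed ball. The integer $p\ge2$ is fixed. Unspecified constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $p$.

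A *query* at $z$ returns $F(z),\nabla F(z),\dots,\nabla^{p-1}F(z)$. For SPP it also returns $g(z)$. A method knows the constants of the class, and its queries and output are arbitrary deterministic functions of earlier answers. The *complexity* of a class is the least number of queries that suffices for all its members in every dimension. Other computations are not counted.

### 2.1 Assumptions

Throughout, $F$ has a zero $z^*$ with $\|z^*\|\le R$.

**Assumption 1.** The derivative $\nabla^{p-1}F$ is $L_p$-Lipschitz.

**Assumption 2.** $F$ is *$(\mu,\delta)$-monotone*: for all $z,w$,
$$\langle F(z)-F(w),z-w\rangle\ge\mu\|z-w\|^2-\delta .$$

**Assumption 3.** $\mu>0$ and $\langle F(z),z-z^*\rangle\ge\mu\|z-z^*\|^2$ for all $z$.

With $\delta=0$, these assumptions describe the strongly monotone operators of [1, Theorem 1]. With $\delta=\infty$, they keep only what the distance estimate of that theorem uses. Assumption 3 implies $\|F(z)\|\ge\mu\|z-z^*\|$. We write
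$$r_p=\Big(\frac{\mu}{L_p}\Big)^{\frac1{p-1}},\quad \kappa(D)=\Big(\frac D{r_p}\Big)^{p-1},\quad r=\min\Big\{R,\sqrt{\frac\delta\mu}\Big\},\quad \rho=L_p^{\frac2{p+1}}\delta^{\frac{p-1}{p+1}} .$$
Note that $\rho/\mu=\kappa(\sqrt{\delta/\mu})^{2/(p+1)}$.

Let $\Phi^G_c$ be the Taylor polynomial of degree $p-1$ of an operator $G$ at $c$. Under Assumption 1,
$$\|G(z)-\Phi^G_c(z)\|\le\tfrac12L_p\|z-c\|^p. \tag{2}$$
Adding a known affine map changes neither $L_p$ nor the cost of a query.

Let $G$ be continuous and $(m,\delta)$-monotone, with $m>0$ and $\delta<\infty$. Then $G$ is coercive, so it has a zero by Brouwer's theorem. Solving the quadratic inequality $m\|z-w\|^2-\delta\le\|G(z)-G(w)\|\,\|z-w\|$ gives
$$\|z-w\|\le\frac{\|G(z)-G(w)\|}m+\sqrt{\frac\delta m}. \tag{3}$$

## 3 Main results

We first build a method that tolerates the defect down to distance $O(\sqrt{\delta/\mu})$ from the solution. We then continue with Assumption 3 alone. After that we show that each part of the resulting bound is necessary.

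### 3.1 Restarted proximal method with extrapolation

The method is a proximal point iteration with the extragradient correction of [17]. Each subproblem starts from an extrapolated point. This device, together with a bound on the sum of squared prediction errors, comes from [9, 10, 11]. Our task is to control the defect.

We use parameters $\lambda,s>0$ that satisfy
$$L_ps^{p-1}\le\lambda,\qquad\delta\le\lambda s^2. \tag{4}$$

> **Algorithm 1.** $\mathrm{Prox}(G,a,c)$
>
> 1. Query $G$ at $c$. Find $z\in B(c,s)$ and $\theta\ge0$ such that
> $$\Phi^G_c(z)+\lambda(z-a)+\theta(z-c)=0,\qquad\theta\,(s-\|z-c\|)=0.$$
> 2. If $\theta\le5\lambda$, return $z$. Otherwise set $c=z$ and go to step 1.

Step 1 is a VI for a continuous map on a ball, so it has a solution by Brouwer's theorem.

**Lemma 1.** *Let $G$ be $(0,\delta)$-monotone and satisfy Assumption 1, and let (4) hold. Then $z=\mathrm{Prox}(G,a,c)$ satisfies $\|G(z)+\lambda(z-a)\|\le6\lambda s$. It costs $O(1+\|c-z\|^2/s^2)$ queries, where $c$ is the initial center.*

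*Proof.* The operator $H=G+\lambda(\cdot-a)$ is $(\lambda,\lambda s^2)$-monotone. Let $\bar z$ be one of its zeros. By (2) and (4), each pass gives $H(z)=\theta(c-z)+\xi$ with $\|\xi\|\le\lambda s$. This proves the residual bound at termination. It also gives
$$\theta\langle c-z,z-\bar z\rangle\ge\lambda\|z-\bar z\|^2-\lambda s^2-\lambda s\|z-\bar z\|\ge-\tfrac54\lambda s^2 .$$
If $\theta>5\lambda$, then $\|z-c\|=s$, and therefore
$$\|c-\bar z\|^2-\|z-\bar z\|^2=s^2+2\langle c-z,z-\bar z\rangle\ge s^2/2 .$$
So there are at most $1+2\|c-\bar z\|^2/s^2$ passes, with $c$ the initial center. By (3), the output lies within $7s$ of $\bar z$. ∎

> **Algorithm 2.** $\mathrm{Stage}(G,z_0,n)$
>
> 1. Set $a_0=z_0$ and $v_0=G(z_0)/\lambda$.
> 2. For $t=1,\dots,n$ set
> $$z_t=\mathrm{Prox}(G,a_{t-1},z_{t-1}-v_{t-1}),\qquad v_t=G(z_t)/\lambda,\qquad a_t=a_{t-1}-v_t .$$
> 3. Return $z_n$.

**Lemma 2.** *Let $T,k\ge1$ be integers and let (4) hold. Let $G$ be $(\lambda/T,\delta)$-monotone, satisfy Assumption 1, and vanish at $\bar z$. Then for $n=2kT$,*
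$$\|G(z_n)\|\le2^{-k}\|G(z_0)\|+25\lambda\sqrt T s,\qquad\|z_n-\bar z\|\le2^{-k}\|z_0-\bar z\|+17\sqrt Ts .$$
*The stage costs $O\big(n+\|G(z_0)\|^2/(\lambda s)^2\big)$ queries.*

*Proof.* Put $\xi_t=z_t-a_t$, $f_t=\xi_t-\xi_{t-1}$ and $w_t=v_t-v_{t-1}$. Lemma 1 gives $\|\xi_t\|\le6s$, so $\|f_t\|\le12s$. Since $z_t-z_{t-1}=f_t-v_t$, monotonicity with defect yields
$$2\langle w_t,f_t-v_t\rangle\ge\tfrac2T\|v_t-f_t\|^2-2s^2 .$$
We combine this with
$$2\langle w_t,v_t\rangle=\|v_t\|^2-\|v_{t-1}\|^2+\|w_t\|^2,$$
$$2\langle w_t,f_t\rangle\le\tfrac12\|w_t\|^2+2\|f_t\|^2,\qquad 2\|v_t-f_t\|^2\ge\|v_t\|^2-2\|f_t\|^2,$$
and obtain
$$\big(1+\tfrac1T\big)\|v_t\|^2+\tfrac12\|w_t\|^2\le\|v_{t-1}\|^2+578s^2. \tag{5}$$
Since $(1+1/T)^T\ge2$, it follows that $\|v_n\|^2\le4^{-k}\|v_0\|^2+578Ts^2$. This proves the first bound.

For the second bound,
$$\begin{aligned}\|a_{t-1}-\bar z\|^2-\|a_t-\bar z\|^2&=2\langle v_t,z_t-\bar z\rangle+\|v_t\|^2-2\langle v_t,\xi_t\rangle\\&\ge\tfrac2T\|z_t-\bar z\|^2-2s^2-\|\xi_t\|^2\\&\ge\tfrac1T\|a_t-\bar z\|^2-110s^2 .\end{aligned}$$
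Hence $\|a_n-\bar z\|^2\le4^{-k}\|z_0-\bar z\|^2+110Ts^2$. Take square roots and add $\|\xi_n\|\le6s$.

Finally, the output of the $t$-th call of Prox differs from its initial center by $f_t-w_t$. Summing (5) gives $\sum_t\|w_t\|^2\le2\|v_0\|^2+1156ns^2$, so Lemma 1 gives the stated cost. ∎

A stage is cheap only if its initial residual is small. We arrange this by following a regularization path.

**Lemma 3.** *Let $G$ be $(m,\delta)$-monotone with $m>0$, satisfy Assumption 1, and vanish at $\bar z$. Suppose we know $u$ and $D>0$ with $\|u-\bar z\|\le D$ and $D\ge400\sqrt{\delta/m}$. Then a point within $D/16$ of $\bar z$ can be found with*
$$O\Big(1+\big(L_pD^{p-1}/m\big)^{\frac2{3p-1}}+\rho/m\Big)$$
*queries.*

*Proof.* Translate so that $u=0$. Let $T=4^J$ be the least power of $4$ with
$$T\ge\max\big\{400,\ (L_pD^{p-1}/m)^{\frac2{3p-1}},\ \rho/m\big\}.$$
Put $s=\max\{DT^{-3/2},\sqrt{\delta/(mT)}\}$ and $E=T^{3/2}s$. Then (4) holds with $\lambda=mT$. Moreover, $D\le E$ and $E/T\le D/400$.

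Let $\gamma=2^{3p-1}$. For $0\le j\le J$ define
$$T_j=4^j,\quad s_j=8^{J-j}s,\quad m_j=\gamma^{J-j}m,\quad\lambda_j=m_jT_j,\quad G_j(z)=G(z)+(m_j-m)z .$$
Since $\lambda_j=8^{(p-1)(J-j)}mT$, every pair $(\lambda_j,s_j)$ satisfies (4). Also $\sqrt{T_j}\,s_j=E/T_j$, and $G_j$ is $(m_j,\delta)$-monotone. Choose zeros $\bar z_j$ of $G_j$, with $\bar z_J=\bar z$. As $\|G_j(\bar z)\|\le m_jD$, inequality (3) gives $\|\bar z_j-\bar z\|\le2D$.

Using the parameters $(\lambda_j,s_j)$ at step $j$, compute
$$u_0=\mathrm{Prox}(G,0,0),\qquad u_j=\mathrm{Stage}(G_j,u_{j-1},2kT_j),\qquad k=3p+3 .$$
We claim that
$$\|G_j(u_j)\|\le30m_jE,\qquad\|u_j-\bar z\|\le3D+20E/T_j. \tag{6}$$

For $j=0$ we have $\lambda_0=m_0$ and $s_0=E$, so $\|G(u_0)+m_0u_0\|\le6m_0E$. Applying (3) to $G+m_0I$ gives $\|u_0-\bar z\|\le8E$. Thus $\|u_0\|\le9E$ and $\|G_0(u_0)\|\le15m_0E$, and this step costs $O(1)$.

Suppose (6) holds for $j-1$. Then $\|u_{j-1}\|\le24E$, so $\|G_j(u_{j-1})\|\le54\gamma m_jE$. Since $2^k=16\gamma\ge512$, Lemma 2 gives the first inequality of (6). It also gives
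$$\|u_j-\bar z_j\|\le2^{-k}\Big(5D+\frac{80E}{T_j}\Big)+\frac{17E}{T_j}\le\frac D{100}+\frac{18E}{T_j},$$
which implies the second.

For $j=J$ the last display is at most $D/100+18D/400<D/16$. Since $(m_jE)^2/(\lambda_js_j)^2=T_j$, stage $j$ costs $O(T_j)$. The total is $O(T)$. ∎

### 3.2 Local convergence

Below distance $400\sqrt{\delta/\mu}$ we use only Assumption 3. The next lemma is essentially the bound of [1, 6]. We prove it to make clear that no other monotonicity is needed.

**Lemma 4.** *Let Assumptions 1 and 3 hold, and let $\varepsilon\le r_p/4$. Given a point within $D$ of $z^*$, we can find $z$ with $\|F(z)\|\le\mu\varepsilon$ using $O\big(1+\kappa(D)^{2/(p+1)}+\ln\ln(r_p/\varepsilon)\big)$ queries.*

*Proof.* Rescale so that $\mu=L_p=r_p=1$, and put $\sigma(s)=s^{(p+1)/2}+2s$. Given $c$ and $s$, let $z$ solve the VI for $\Phi_c^F$ on $B(c,s)$. If $F(z)=0$, stop. Otherwise set $c'=c-sF(z)/\|F(z)\|$. Since $c'\in B(c,s)$, inequality (2) gives $\langle F(z),z-c'\rangle\le s^{p+1}$.

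If $\|z-z^*\|^2\ge s^{p+1}$, Assumption 3 gives $\langle F(z),c'-z^*\rangle\ge0$, and hence $\|c'-z^*\|^2\le\|c-z^*\|^2-s^2$. Otherwise $\|c'-z^*\|\le\sigma(s)$. So $\lceil\sigma(2s)^2/s^2\rceil=O(1+s^{p-1})$ steps reduce the distance bound from $\sigma(2s)$ to $\sigma(s)$.

Start with the least power of two $s\ge1/8$ such that $\sigma(2s)\ge D$, and halve $s$ down to $1/8$. The costs form a geometric series with sum $O(1+\kappa(D)^{2/(p+1)})$. The final distance is below $1/2$.

Now suppose $\|c-z^*\|\le D'\le1/2$, and let $z$ minimize $\|\Phi^F_c\|$ on $B(c,D')$. Applying (2) at $z^*$ and at $z$ gives $\|z-z^*\|\le\|F(z)\|\le(D')^p$. Repeating this step proves the lemma. ∎

A doubly logarithmic lower bound is known [18]. We need a version that controls all derivatives up to order $p$ at once.

**Lemma 5.** *Consider smooth $F:\mathbb R\to\mathbb R$ with a zero in $[-1,1]$, with $1\le F'\le3$, and with $|F^{(q)}|\le1$ for $2\le q\le p$. Locating the zero within $\varepsilon\le1/4$ requires $\log_p\ln(1/\varepsilon)-O(1)$ queries, even if the oracle also returns a primitive of $F$.*

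*Proof.* Fix a smooth $\omega$ supported in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$, and with zero integral. Let $\eta\le1/8$ be a small constant. Start with $F_0(z)=2z$, $c_0=0$, $D_0=1$, and define
$$D_{k+1}=\eta D_k^p,\qquad c_{k+1}=c_k\pm2D_{k+1},\qquad F_{k+1}(z)=F_k(z)-2(c_{k+1}-c_k)\,\omega\Big(\frac{z-c_k}{D_k}\Big).$$
By induction, $F_k(z)=2(z-c_k)$ on $I_k=[c_k-D_k,c_k+D_k]$, and $I_{k+1}$ lies in the middle half of $I_k$.

The two candidates for $I_{k+1}$ are disjoint. Choose one that avoids query $k+1$, and answer that query with $F_{k+1}$. Later corrections do not change this answer, including the value of the primitive.

For $1\le q\le p$, the $q$-th derivative of the $k$-th correction is at most $4\eta\sup|\omega^{(q)}|\le1$ in absolute value, and it vanishes outside $I_k\setminus I_{k+1}$. So every $F_k$ belongs to the class. After $n$ queries both choices of $F_{n+1}$ remain possible. Therefore $\varepsilon\ge D_{n+1}\ge\eta^{p^{n+1}}$. ∎

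### 3.3 Lower bounds and the optimal complexity

Our hard operators act on one or two *blocks*, each a copy of $\mathbb R^N$. An orthogonal $N\times N$ matrix acts on each block. Let $X_j$ be the subspace in which every block is supported on its first $j$ coordinates.

We call $H$ a *chain* if the following holds for every $j<N$, every $z\in X_j$, and every orthogonal $U$ fixing $e_1,\dots,e_{j+1}$:
$$UH(U^\top w)=H(w)\quad\text{for all } w \text{ near } z.$$
For a saddle operator we also require $g(U^\top w)=g(w)$ near $z$. The next lemma is the classical resisting oracle argument [19].

**Lemma 6.** *Let $H$ be a chain and $N\ge3n+3$. For every method with at most $n$ queries there is an orthogonal $V$ such that the output on $VH(V^\top\cdot)$ lies in $VX_{3n+2}$.*

*Proof.* Before query $t$, the first $3t-3$ columns of $V$ are fixed. Choose two more so that the query lies in $VX_{3t-1}$, and choose column $3t$ as any further orthonormal vector. Any two completions $V,V'$ satisfy $V'=VU$ with $U$ fixing $e_1,\dots,e_{3t}$. The corresponding operators therefore agree near the query, so the answer does not depend on the completion. Treat the output as query $n+1$. ∎

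A *hard family of type $\alpha$* consists of smooth chains $H$, one for each pair of integers $T,N\ge1$, with the following properties for a constant $C_0\ge3$:

1. $\|\nabla^qH\|\le C_0T$ everywhere, for $1\le q\le p$.
2. Assumptions 2 and 3 hold with $\mu=1$ and $\delta=C_0T^{2\alpha}$.
3. The zero satisfies $\|z^*\|\le C_0T^\alpha e^{N/T}$ and $\operatorname{dist}(z^*,X_{N-1})\ge1$.

The family is *exact* if property 2 holds with $\delta=0$. We use the rescaled operators
$$F(z)=\mu s\,VH(V^\top z/s). \tag{7}$$
They have modulus $\mu$ and satisfy $\|\nabla^qF\|\le C_0\mu Ts^{1-q}$. Their defect is that of $H$ multiplied by $\mu s^2$.

**Lemma 7.** *Fix a hard family of type $\alpha$.*

*(a) Fix $T$ and $s>\varepsilon$. Locating the zero within $\varepsilon$, for all operators (7) whose zero has norm at most $R$, requires at least*
$$\frac T3\ln\frac R{C_0T^\alpha s}-2$$
*queries.*

*(b) Let $D=r$, or $D=R$ if the family is exact. Suppose $\varepsilon\le r_p/4$ and $\kappa(D)$ exceeds a suitable constant. Then the operators (7) that satisfy Assumptions 1–3 already require*
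$$\Omega\Big(\kappa(D)^{\frac1{1+\alpha(p-1)}}\ln\frac{eR}D\Big)$$
*queries.*

*Proof.* (a) Take $N=\lfloor T\ln(R/(C_0T^\alpha s))\rfloor$; there is nothing to prove if $N<3$. The zero has norm at most $R$. If $3n+3\le N$, Lemma 6 and property 3 give an error of at least $s$.

(b) Put $s=(C_0T)^{1/(p-1)}r_p$, so that Assumption 1 holds and $s>\varepsilon$. Let $T$ be the largest integer with $eC_0T^\alpha s\le D$. Raising this inequality to the power $p-1$ shows that $T=\Theta(\kappa(D)^{1/(1+\alpha(p-1))})$, and we may assume $T\ge12$. The defect is either zero or at most $\mu r^2\le\delta$. Now apply (a). ∎

The types $\alpha=\frac12$, $1$ and $\frac32$ give the exponents $\frac2{p+1}$, $\frac1p$ and $\frac2{3p-1}$.

We turn to the main construction. Like the examples of [11, 12, 20], it is based on a shift. Those examples hide coordinates by flattening each link of the chain separately. We instead delete the whole tail of the argument when that tail has small Euclidean norm. Smooth cutoffs depending on a tail were used for stochastic lower bounds in [21].

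Let $(Az)_i=z_i-z_{i-1}$, with $z_0=0$. Expanding the squares gives
$$\langle Au,u\rangle=\tfrac12\|Au\|^2+\tfrac12u_N^2. \tag{8}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Let $P_i$ keep the coordinates of index at least $i$ in each block, and put
$$\chi_i(z)=\chi(\|P_iz\|^2).$$
The function $\chi_i$ and all its derivatives vanish unless $\|P_iz\|<1$. By the chain rule, its derivatives of any fixed order are bounded independently of $i$ and $N$.

**Lemma 8.** *Let $h\ge2$. Put $\tau(z)_i=\chi_i(z)z_i$, $z^*_i=h(1+1/T)^{N-i}$ and $\zeta=(T+1)z_1^*$. Then*
$$H(z)=TA\big(z-\tau(z)\big)+z-\zeta e_1$$
*is a chain with property 1. It satisfies Assumptions 2 and 3 with $\mu=1$ and $\delta=2T$, and $\|z^*\|\le h\sqrt{T/2}\,e^{N/T}$. In particular, $h=2$ gives a hard family of type $1/2$.*

*Proof.* The indices with $\|P_iz\|<1$ form a final segment $I(z)$ of $\{1,\dots,N\}$, and $\sum_{i\in I(z)}z_i^2<1$. Hence $\|\tau(z)\|\le1$, and $\tau(z)\ne0$ implies $|z_N|<1$.

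*The zero.* We have $\tau(z^*)=0$ and $(T+1)z_i^*=Tz_{i-1}^*$ for $i\ge2$, so $H(z^*)=0$. Summing a geometric series gives the bound on $\|z^*\|$.

*Smoothness.* For a unit vector $v$ and $q\ge1$,
$$\nabla^q\tau_i(z)[v]^q=z_i\,\nabla^q\chi_i(z)[v]^q+q\,v_i\,\nabla^{q-1}\chi_i(z)[v]^{q-1}.$$
This is zero outside $I(z)$ and $O(|z_i|+|v_i|)$ on $I(z)$. So $\|\nabla^q\tau(z)[v]^q\|=O(1)$. Polarization and $\|A\|\le2$ give property 1.

*Monotonicity.* Put $\Delta=\tau(z)-\tau(w)$ and $u=z-w-\Delta$. By (8),
$$\langle H(z)-H(w),z-w\rangle-\|z-w\|^2=T\langle Au,u+\Delta\rangle\ge\tfrac T2\big(u_N^2-\|\Delta\|^2\big).$$
Since $\|\Delta\|\le2$, the defect is at most $2T$. Now take $w=z^*$. Either $\Delta=0$, or $|z_N|<1$ and then $|u_N|\ge h-1\ge1\ge\|\Delta\|$. In both cases the right side is nonnegative, which proves Assumption 3.

*Chain property.* Let $z\in X_j$ and $\|w-z\|<1/2$. Then $\chi_i(w)=1$ for $i>j$, so $w-\tau(w)\in X_j$. This vector depends only on $w_1,\dots,w_j$ and $\|w\|$. Consequently $H(w)-w$ lies in $X_{j+1}$ and is unchanged when $w$ is replaced by $U^\top w$. ∎

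The exponent given by the next example is known [7, 12]. We need an unconstrained saddle version whose length $N$ is independent of $T$.

**Lemma 9.** *There is an exact hard family of type $3/2$ consisting of saddle operators of $1$-strongly-convex-strongly-concave functions. Its zeros satisfy $\|z^*\|\le6T^{3/2}e^{N/T}$ and $x_i^*\ge2(N-i+1)$.*

*Proof.* Fix a smooth $\phi$ with $0\le\phi''\le1$, with $\phi=0$ on $(-\infty,1]$, and with $\phi'(t)=t-2$ for $t\ge3$. Put $x_{N+1}=0$, $t_i=x_i-x_{i+1}+y_i$, and
$$g(x,y)=T\sum_{i=1}^N\phi(t_i)+\frac12\|x\|^2-\frac{T+1}2\|y\|^2-\zeta x_1 .$$
This function is $1$-strongly convex in $x$ and $1$-strongly concave in $y$. The linear map $(x,y)\mapsto t$ has norm at most $3$, and the sum is separable in $t$, so property 1 holds. Near a point of $X_j$ the terms with $i>j$ vanish, which gives the chain property.

Define the saddle point backwards by
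$$y_N=1,\qquad x_i=x_{i+1}+2+\frac{y_i}T,\qquad y_{i-1}=y_i+\frac{x_i}{T+1}\qquad(i=N,\dots,1),$$
and set $\zeta=(T+1)y_0$. Then $t_i\ge3$ and $T\phi'(t_i)=(T+1)y_i$, and all partial derivatives of $g$ vanish. Clearly $x_i\ge2(N-i+1)$.

The numbers $M_i=\max\{x_{i+1},y_i\}$ satisfy $M_N=1$ and $M_{i-1}\le(1+1/T)M_i+2$. Hence $M_i\le3T(1+1/T)^{N-i}$, and $\|z^*\|^2\le2\sum_{i=0}^NM_i^2\le36T^3e^{2N/T}$. ∎

**Theorem 1.** *Let $0\le\delta\le\infty$, $R\ge r_p$ and $0<\varepsilon\le r_p/4$. Under Assumptions 1–3, the complexity of finding $z$ with $\|z-z^*\|\le\varepsilon$ is*
$$\Theta\Big(\kappa(R)^{\frac2{3p-1}}+\kappa(r)^{\frac2{p+1}}\ln\frac{eR}r+\ln\ln\frac{r_p}\varepsilon\Big), \tag{9}$$
*where the middle term is zero if $\delta=0$. The same holds for the criterion $\|F(z)\|\le\mu\varepsilon$.*

*Proof.* If $r=O(r_p)$, the middle term is $O(\ln(eR/r_p))$ and is absorbed by the first term.

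*Upper bound.* By this remark we may increase $\delta$ so that $r\ge r_p$. If $r=R$, use Lemma 4. Otherwise apply Lemma 3 with $D_i=16^{-i}R$ as long as $D_i\ge400r$. There are $O(\ln(eR/r))$ restarts, and restart $i$ costs
$$O\big(\kappa(D_i)^{\frac2{3p-1}}+\kappa(r)^{\frac2{p+1}}\big).$$
The first summands decrease geometrically. Finish with Lemma 4 for $D=400r$.

*Lower bound.* The operators $\mu(z\pm Re_1)$ show that at least one query is needed. So it suffices to treat each term when it exceeds a constant, and the middle term when $\kappa(r)$ does. Lemma 7(b) gives the first term with the family of Lemma 9, and the middle term with the family of Lemma 8. Lemma 5, rescaled to $\mu r_pF(z/r_p)$, gives the last term.

The upper bound was proved for the stronger criterion and the lower bound for the weaker one. ∎

Substituting $r=R\kappa(R)^{-\vartheta/2}$ makes the trade-off explicit.

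**Corollary 1.** *Let $\kappa=\kappa(R)\ge1$ and $\delta=\mu R^2\kappa^{-\vartheta}$, where $0\le\vartheta\le\frac4{3p-1}$. Under Assumptions 1–3, the complexity of reaching distance $r_p/4$ is*
$$\Theta\Big(\kappa^{\frac{2-\vartheta(p-1)}{p+1}}\,(1+\vartheta\ln\kappa)\Big).$$

For $p=2$, the exponent moves from $2/5$ to $2/3$ as $\delta/(\mu R^2)$ grows from $\kappa^{-4/5}$ to a constant.

### 3.4 Saddle point problems

The construction of Lemma 8 does not give a saddle operator. A variant does, at the price of a larger defect. It uses paired primal and dual coordinates, as in [12].

**Theorem 2.** *In the setting of Theorem 1, the subclass of saddle operators has complexity*
$$\Omega\Big(\kappa(R)^{\frac2{3p-1}}+\kappa(r)^{\frac1p}\ln\frac{eR}r+\ln\ln\frac{r_p}\varepsilon\Big).$$

*Proof.* The operators of Lemma 9 are saddle operators. Those of Lemma 5 become so if we take $g(x,y)=f(x)-y^2/2$ with $f'=F$. By the proof of Theorem 1, it remains to construct a hard family of type $1$ consisting of saddle operators.

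Use the orthonormal coordinates $a=(x+y)/\sqrt2$, $b=(x-y)/\sqrt2$. In them the saddle operator is $(\nabla_bg,\nabla_ag)$. With $P_0=I$, define
$$\psi(z)=\sum_{i=1}^N\chi_{i-1}(z)\,b_i(Aa)_i,\qquad g=T\big(\langle Aa,b\rangle-\psi(z)\big)+\langle a,b\rangle-\zeta b_1 .$$
Near a point of $X_j$, the terms of index $i\ge j+2$ in the bracket cancel. The remaining terms, and $\langle a,b\rangle$, are invariant under the relevant rotations. So we have a chain.

Only indices with $\|P_{i-1}z\|<1$ contribute to the derivatives of $\psi$ at $z$. Put $Q_i=b_i(Aa)_i$, and let $v$ be a unit vector. By Cauchy–Schwarz, the sums of $|Q_i|$, $|\nabla Q_i[v]|$ and $|\nabla^2Q_i[v]^2|$ over these indices are $O(1)$. The product rule now bounds all derivatives of $\psi$ up to order $p+1$ by a constant $C\ge1$. This gives property 1.

The saddle operator is
$$H(z)=\big(TAa+a-\zeta e_1,\ TA^\top b+b\big)+W(z),$$
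where $\|W\|\le CT$, and $W(z)=0$ unless $|a_N|<1$. Put $h=1+C\sqrt T$, $a_i^*=h(1+1/T)^{N-i}$, $b^*=0$ and $\zeta=(T+1)a_1^*$. Then $H(z^*)=0$ and $\|z^*\|=O(Te^{N/T})$, so property 3 holds. By (8) and Young's inequality,
$$\langle H(z)-H(z'),z-z'\rangle\ge\tfrac12\|z-z'\|^2+\tfrac T2(a_N-a_N')^2-\tfrac12\|W(z)-W(z')\|^2 .$$
Thus the defect is $O(T^2)$. For $z'=z^*$, the last two terms have a nonnegative sum: either $W(z)=0$, or $|a_N-a_N^*|\ge C\sqrt T$. Hence the operators $2H$ form the required family. ∎

We now return to the class of [1, Theorem 3], which has no defect and three Lipschitz constants. Put
$$\kappa_1=\frac{L_1}\mu,\qquad r_2=\frac\mu{L_2},\qquad\bar r=\max\{r_2,r_p\},\qquad S(D)=\min_{q\in\{2,p\}}\Big(\frac{L_qD^{q-1}}\mu\Big)^{\frac2{3q-1}} .$$
The closest earlier result is the lower bound for smooth nonexpansive maps in [11], which is the minimum of a first-order and a higher-order term.

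**Theorem 3.** *Consider $\mu$-strongly-convex-strongly-concave functions $g$ such that $\nabla^qg$ is $L_q$-Lipschitz for $q\in\{1,2,p\}$. Let $\kappa_1\ge C_0$, the constant of the family in Lemma 9. Let $R\ge\bar r$ and $0<\varepsilon\le\bar r/4$. The complexity of reaching duality gap $\mu\varepsilon^2/2$ is*
$$\Theta\Big(\kappa_1\ln\Big(1+\frac{S(R)}{\kappa_1}\Big)+\ln\ln\frac{\bar r}\varepsilon\Big).$$

*Proof.* The duality gap lies between $\frac\mu2\|z-z^*\|^2$ and $\frac1{2\mu}\|F(z)\|^2$. So we may use the two criteria of Theorem 1. Write $S=S(R)$.

*Upper bound.* A distance bound $D\ge\bar r$ can be divided by $16$ at cost $O(\min\{\kappa_1,S(D)\})$. For this, use either the extragradient method or Lemma 3 with the better order. Since $S(D/16)\le S(D)/2$, reaching distance $\bar r$ costs
$$O\Big(\sum_{i\ge0}\min\{\kappa_1,2^{-i}S\}\Big)=O\big(\kappa_1\ln(1+S/\kappa_1)\big).$$
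Finish with Lemma 4, using the order that attains $\bar r$.

*Lower bound.* As before, at least one query is needed. Lemma 5 rescaled by $\bar r$ gives the last term. For the first term we may assume $S\ge3C_0^2$. Use Lemma 9 with
$$T=\Big\lfloor\min\Big\{\frac{\kappa_1}{C_0},\frac S{3C_0^2}\Big\}\Big\rfloor,\qquad s=\max_{q\in\{2,p\}}(C_0T)^{\frac1{q-1}}r_q .$$
The operators (7) satisfy all three Lipschitz conditions. For the order $q$ that attains the maximum,
$$\frac R{C_0T^{3/2}s}\ge\frac1{C_0^2}\Big(\frac ST\Big)^{\frac{3q-1}{2q-2}}\ge\frac S{C_0^2T}\ge\max\Big\{3,\frac S{C_0\kappa_1}\Big\}.$$
Since $T=\Theta(\min\{\kappa_1,S\})$, Lemma 7(a) completes the proof. ∎

### 3.5 Gradient norm minimization

Here we assume neither strong monotonicity nor Assumption 3. The upper bound applies recursive regularization [22, 23] to Lemma 3. The noise level is $\sqrt{\rho\delta}=(L_p\delta^p)^{1/(p+1)}$.

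**Theorem 4.** *There is a constant $C_1\ge1$ with the following property. Let $\varepsilon_\nabla>0$ and $C_1\sqrt{\rho\delta}\le\varepsilon_\nabla\le L_pR^p$. For $(0,\delta)$-monotone operators that satisfy Assumption 1 and have a zero in $B(0,R)$, the complexity of finding $z$ with $\|F(z)\|\le\varepsilon_\nabla$ is*
$$\Theta\Big(\Big(\frac{L_pR^p}{\varepsilon_\nabla}\Big)^{\frac2{3p-1}}+\frac{\rho R}{\varepsilon_\nabla}\Big).$$
*At $\varepsilon_\nabla=C_1\sqrt{\rho\delta}$ this equals $\Theta\big((L_pR^p/\varepsilon_\nabla)^{1/p}\big)$.*

*Proof.* The hypotheses give $\varepsilon_\nabla^{p+1}\ge L_p\delta^p\ge\varepsilon_\nabla(\delta/R)^p$, so $\delta\le\varepsilon_\nabla R$.

*Upper bound.* For a small constant $\eta\le1$, put
$$m_j=2^j\eta\varepsilon_\nabla/R,\qquad D_j=\max\big\{3R\,4^{-j},\ 400\sqrt{\delta/m_j}\big\}.$$
Then $D_j/4\le D_{j+1}\le D_j/\sqrt2$. We construct $(m_j,\delta)$-monotone operators $G_j$ with zeros $\bar z_j$, and points $u_j$ with $\|u_j-\bar z_j\|\le D_j$.

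Start with $u_0=0$ and $G_0=F+m_0I$. By (3), $\|\bar z_0\|\le2R+\sqrt{\delta/m_0}\le D_0$. While $L_pD_j^{p-1}>m_j$, use Lemma 3 to find $u_{j+1}$ within $D_j/16$ of $\bar z_j$, and set
$$G_{j+1}=G_j+m_j(\cdot-u_{j+1}).$$
By (3), $\|\bar z_{j+1}-\bar z_j\|\le D_j/32+D_j/400$. Hence $\|u_{j+1}-\bar z_{j+1}\|\le D_j/4\le D_{j+1}$.

Let $J$ be the first index with $L_pD_J^{p-1}\le m_J$. We have $J\ge1$, because $\varepsilon_\nabla\le L_pR^p$. Output a minimizer $z$ of $\|\Phi^{G_J}_{u_J}\|$ on $B(u_J,D_J)$. By (2), $\|G_J(z)\|\le m_JD_J$. Since $\|u_{j+1}-u_j\|\le2D_j$, we also have $\|z-u_j\|\le7D_j$ for all $j\le J$. Removing the regularization terms gives
$$\|F(z)\|\le8\sum_{j=0}^Jm_jD_j=O\big(m_0R+\sqrt{\delta m_J}\big).$$

If the first entry attains the maximum in $D_{J-1}$, then $\sqrt{\delta m_J}=O(m_0R)$. If the second does, then $L_pD_{J-1}^{p-1}>m_{J-1}$ gives $m_J=O(\rho)$. Thus $\|F(z)\|=O(\eta\varepsilon_\nabla+\sqrt{\rho\delta})$, with a constant independent of $\eta$. This is at most $\varepsilon_\nabla$ for small $\eta$ and large $C_1$.

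Step $j<J$ costs $O\big((L_pD_j^{p-1}/m_j)^{2/(3p-1)}+\rho/m_j\big)$. Both terms decrease geometrically, and $D_0=O(R)$ because $\delta\le\varepsilon_\nabla R$. This proves the upper bound.

*Lower bound.* Put $\mu=50\varepsilon_\nabla/R$. Under Assumption 3, a successful output must lie within $R/50$ of the zero. In particular one query is needed, so we may assume that the term under consideration is large. We use (7) with $N=T$. By Lemma 6, if $3n+2\le T/2$, the output misses at least the last $T/2$ coordinates.

The first term is known [11]. It also follows from Lemma 9 with $s=R/(6eT^{3/2})$. The missed coordinates have norm at least $s(T/2)^{3/2}>R/50$. Assumption 1 holds when $T$ is at most a small constant times $(L_pR^p/\varepsilon_\nabla)^{2/(3p-1)}$.

For the second term, use Lemma 8 with
$$s=\sqrt{\frac\delta{2\mu T}},\qquad h=\frac R{es\sqrt{T/2}}=\frac{2R}e\sqrt{\frac\mu\delta}\ge2 .$$
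The defect is at most $\delta$, and the zero has norm at most $R$. The missed coordinates have norm at least $sh\sqrt{T/2}=R/e$. Assumption 1 follows from $C_0\mu T\le L_ps^{p-1}$, which holds when $T$ is at most a small constant times $\rho/\mu$. Hence $\Omega(\rho R/\varepsilon_\nabla)$ queries are needed. ∎

## 4 Discussion

How far the bounds of [1] can be improved depends on how exact the monotonicity is. Without a defect, Theorem 3 gives the optimal form of their hybrid bound. With a defect that is a fixed fraction of $\mu R^2$, their distance estimate is unaffected, and Theorem 1 shows that no deterministic method for VI improves its exponent. For operator norm minimization the situation differs: the exponent $2/(p+1)$ can be improved even at the noise level, but there only to $1/p$.

For saddle operators with a defect we have not found the exact answer. The exponent of the middle term in (9) lies between $1/p$ and $2/(p+1)$. An upper bound below $2/(p+1)$ would separate SPP from general VI.

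Our lower bounds concern deterministic methods, in a dimension proportional to the number of queries. Our upper bounds do not count the cost of the auxiliary problems on Taylor models, which need not be monotone. Randomized methods, efficient implementation of these steps, and accuracies below the noise level in Theorem 4 are left for further work.
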